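\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{A Sharp Density Threshold for Single- and Multi-Snapshot\\ Super-Resolution of Random Structured Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many sources can be super-resolved from $T$ snapshots of noisy Fourier measurements on the dilate $\Omega\A$ of a symmetric aperture $\A\subset\R^d$ containing the origin. The sources have Poisson positions, with mean number $\alpha\Omega^d$ and no separation. Each is drawn at random from a known analytic family, such as point sources with constrained amplitudes or extended objects with unknown shape parameters. We attach a number $\mu$ to the family; for one real image it is the mean number of parameters per source. We prove that $\alpha=|\A|/\mu$ is a sharp threshold in the following sense, where $\sigma$ is the relative noise level and $\Omega$ is large. Below the threshold, an estimator of cost $\mathcal O_\sigma(\Omega^d\log\Omega)$ recovers the scene at any fixed finer resolution with error $\exp(-\log^c(1/\sigma))$, outside a set whose expected relative volume tends to zero with $\sigma$. Above it, under Gaussian noise and at a fine enough resolution, every estimator has error at least $\log^{-C}(1/\sigma)$ on a fixed expected fraction of the scene. For point sources, the critical number of sources per sensor is $2T/(2T+d)$ for unconstrained amplitudes, $2T/(T+d)$ for unit-modulus amplitudes, and $2T/d$ for QPSK symbols.
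\end{abstract}

\section{Introduction}\label{sec:intro}

How many sources can an instrument of finite aperture resolve? This question arises in array processing, microscopy and astronomy. The sources in these fields are rarely arbitrary point masses. A transmitter sends symbols from a known constellation, and a cell or a galaxy has a shape with a few unknown parameters.

We consider the measurements
\begin{equation}\label{eq:model}
y_k=\sum_{j=1}^n a(s_j,k/\Omega)\,e^{-2\pi ik\cdot\omega_j}+\eta_k\in\CC^T,
\qquad k\in\Lambda:=\Z^d\cap\Omega\A .
\end{equation}
Here $\Omega$ is an integer, $T$ is the number of snapshots, $\omega_j\in(\R/\Z)^d$ is the location of the $j$th source, and $s_j$ is its unknown \emph{mark}. The function $a(s,\cdot)$ is the Fourier transform of a compactly supported $\CC^T$-valued distribution $\psi_s$, the profile of the source. If $a$ does not depend on its second argument, \eqref{eq:model} is the usual spectral estimation problem with $|\Lambda|\sim|\A|\Omega^d$ sensors. We assume the following throughout.
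\begin{enumerate}
\item[(A1)] The aperture $\A\subset(-\frac12,\frac12)^d$ is open, $0\in\A=-\A$, and $\partial\A$ has measure zero.
\item[(A2)] The locations form a Poisson process of intensity $\alpha\Omega^d$. The marks are independent: a mark has one of finitely many types $\tau$, with probability $p_\tau>0$, and is then uniform on $[-1,1]^{q_\tau}$, where $q_\tau\ge0$.
\item[(A3)] For each type, $a$ extends to an entire function on $\CC^{q_\tau}\times\CC^d$, and $|a(s,\xi)|\le Ce^{C|\xi|}$ when $s$ ranges over a bounded set.
\item[(A4)] No parameter is redundant: for almost every $s$, the $q_\tau+d$ first derivatives of $\psi_s(\cdot-x)$ in $(s,x)$ are linearly independent over $\R$.
\end{enumerate}

Most stability results concern point sources under a geometric condition. Donoho~\cite{Do} treated sources on a grid under a density condition. Well-separated sources were studied in~\cite{CF,Mo}, and in several dimensions by Fannjiang and Li~\cite{FL}. For closely spaced sources, see the minimax and resolution limits in~\cite{BGY,LZ,DB} and the analyses of ESPRIT in~\cite{LLF,HL}.

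The number of recoverable sources has mainly been studied without noise. For $d=1$, Wax and Ziskind~\cite{WZ} found the uniqueness bound of $2T/(2T+1)$ sources per sensor, and Wax~\cite{Wa} showed that constraints on the signals allow more sources than sensors. Liu and Sidiropoulos~\cite{LS} gave an algebraic method for about $2^{-d}$ sources per sensor from one snapshot.

Vetterli, Marziliano and Blu~\cite{VMB} proposed that a parametric signal should be recoverable from low-pass samples taken at its \emph{rate of innovation}, the number of parameters per unit volume. This is a nonlinear analogue of the Landau rate~\cite{La}. They proved it for streams of Diracs and piecewise polynomials on the line. Later results use special algebraic structure~\cite{PBD} or assume that the sampling map is stably invertible~\cite{ME}. Thresholds for general priors are known in compressed sensing~\cite{WV,DJM}, where the measurement matrix is random or designed. In \eqref{eq:model} it is fixed by the aperture.

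\subsection{Review of the ESPRIT bounds and our contribution}

Huang and Liu~\cite{HL} treat one and many snapshots through a single factorization of the data matrix, $\widehat Y=\Phi C+E$ with $\Phi$ Vandermonde. They bound the error of ESPRIT by a multiple of $\|E\|_2/(\sigma_{\min}(\Phi)\sigma_{\min}(C))$. For separated clumps of at most $n^\star$ frequencies, enough snapshots lower the power of the super-resolution factor from $2n^\star-2$ to $n^\star-1$. This approach needs $\Phi$ to have full column rank, so it stops at one source per sensor however large $T$ is. It also needs shift invariance, which general extended sources lack. We determine what the snapshots provide when neither property is required.

Identify $\CC^T$ with $\R^r$, where $r=2T$, and let $\widehat\psi_s(\xi)\in\CC^r$ be the Fourier transform of the $r$ real components of $\psi_s$. Its entries are combinations of $a(s,\xi)$ and $\overline{a(\bar s,-\bar\xi)}$, as in forward--backward averaging. The tangent space of a source is
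\[
V_s:=\operatorname{span}_{\CC}\{\partial_{s_1}\widehat\psi_s,\dots,\partial_{s_{q_\tau}}\widehat\psi_s,\ \xi_1\widehat\psi_s,\dots,\xi_d\widehat\psi_s\}.
\]
For a nonzero linear space $\mathcal E$ of entire maps $\CC^d\to\CC^r$, put $\rank\mathcal E:=\max_\xi\dim\{v(\xi):v\in\mathcal E\}$. Let $\kappa_\tau(\mathcal E)$ be the largest integer with $\dim(V_s\cap\mathcal E)\ge\kappa_\tau(\mathcal E)$ for almost every $s$ of type $\tau$. We define
\begin{equation}\label{eq:mu}
\mu:=\max_{\mathcal E}\frac{\sum_\tau p_\tau\kappa_\tau(\mathcal E)}{\rank\mathcal E}.
\end{equation}
Thus $\mu$ is the largest mean number of parameters that compete for one real channel. For a single real image, $\sum_sV_s$ has rank one. Then $\mu=d+\sum_\tau p_\tau q_\tau$, and $\alpha\mu$ is the rate of innovation.

Theorem~\ref{thm:below} gives stable super-resolution when $\alpha\mu<|\A|$, at a signal-to-noise ratio that does not grow with $\Omega$. Theorem~\ref{thm:above} shows that stability is at best logarithmic when $\alpha\mu>|\A|$. The critical number of sources per sensor is therefore $1/\mu$, whatever the shape of the aperture. The table lists some values; the last three come from Theorem~\ref{thm:points}.
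\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c}
\text{Sources}&\text{Critical }n/|\Lambda|\\\hline
\text{any real profile with $q$ parameters, }T=1&1/(d+q)\\
\text{ellipses with unknown axes, orientation and contrast, }T=1&1/6\\
\text{points, unconstrained amplitudes}&2T/(2T+d)\\
\text{points, unit-modulus amplitudes}&2T/(T+d)\\
\text{points, QPSK amplitudes}&2T/d
\end{array}
\]
To our knowledge, recovery at the rate of innovation from a fixed aperture was not known for general families of profiles. We also know of no earlier noise-stable method that reaches the last two rows. Our estimator uses a lookup table that is independent of $\Omega$ but extremely large, so it is not meant for practical use.

The proof for $\alpha\mu<|\A|$ has three steps. First, the derivatives of the scene in its parameters have localized band-limited dual functions. Second, any configuration with this property that fits the data has almost the same tangent space as the true one, as seen through the aperture. Third, this agreement continues analytically to all frequencies. Translations are tangent directions, so the two scenes agree at the finer resolution.

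Several ingredients are borrowed. Lemma~\ref{lem:grid} adapts the stationarity lemma of \AA dlandsvik~\cite{Ad} and Blomenhofer and Casarotti~\cite{BC} from irreducible representations to translations. Lemma~\ref{lem:minor} uses a degeneration in the spirit of Draisma~\cite{Dr}. The second step is a quantitative form of Terracini's lemma, as used for uniqueness in~\cite{CC}. Our use of Cartan's estimate follows its use in localization theory~\cite{BGS}, and the lower bound is a variant of the van Trees argument~\cite{GL}.

\section{Stability below the critical density}\label{sec:below}

We use the positions $x_j=\Omega\omega_j$ in the torus $(\R/\Omega\Z)^d$, where the sources have density $\alpha$. The scene is $u=\sum_j\psi_{s_j}(\cdot-x_j)$, extended periodically. We write $|\cdot|$ for the maximum norm and for Lebesgue measure, and $B(h)=[-h,h]^d$. A \emph{kernel} is a function whose Fourier transform is compactly supported and of Gevrey class $3/2$; this class contains cutoff functions. The target is $Z=\chi*u$ for a real kernel $\chi$ of arbitrarily large bandwidth. Constants $c,C>0$ depend only on the model and on $\chi$, never on $\Omega$ or the noise.

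The noiseless data have Frobenius norm of order $\Omega^d$. Hence $\sigma$ below is a relative noise level.

\begin{theorem}\label{thm:below}
Assume \textup{(A1)--(A4)} and $\alpha\mu<|\A|$, and let $\chi$ be a real kernel. Let $\sigma>0$ be sufficiently small, put $\lambda=\log(1/\sigma)$, and let $\Omega\ge\lambda^5$. There is an estimator $\widehat Z$ such that
\begin{align}
\E\sup_{\|\eta\|_{\mathrm F}\le\sigma\Omega^d}\Omega^{-d}\,\bigl|\{z:|\widehat Z(z)-Z(z)|>e^{-\lambda^c}\}\bigr|&\le\lambda^{-1/3},\label{eq:most}\\
\E\sup_{\|\eta\|_{\mathrm F}\le\sigma\Omega^d}\Omega^{-d}\int|\widehat Z-Z|^2&\le C\lambda^{-1/6}.\label{eq:mse}
\end{align}
It is computed by $T$ fast Fourier transforms of size $\Omega^d$ and $\mathcal O(\Omega^d)$ searches in a finite table that does not depend on $\Omega$.
\end{theorem}

The marks need not be identifiable. For example, overlapping intervals can exchange endpoints without changing $u$. The proof also gives an exact sampling theorem on $\R^d$, with the kernel $\varphi$ chosen below.

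\begin{corollary}\label{cor:exact}
Assume \textup{(A1)--(A4)} and $\alpha\mu<|\A|$, with a Poisson process of density $\alpha$ on $\R^d$ in place of the torus. There is a kernel $\varphi$ with spectrum in $\A$ such that, for every real kernel $\chi$, the samples $(\varphi*u)(z)$, $z\in\Z^d$, determine $\chi*u$ almost surely.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:below}}

A source is a pair $\theta=(s,x)$, with $\psi_\theta=\psi_s(\cdot-x)$. A configuration $\Theta$ is a collection of sources, and $u_\Theta=\sum_{\theta\in\Theta}\psi_\theta$. A \emph{coordinate} $\nu$ of $\Theta$ is one real parameter of one of its sources. We write $x_\nu$ for the position of that source and $v_\nu$ for the derivative of $u_\Theta$ in $\nu$.

By (A3) and Cauchy's estimate, the moments of $\psi_s$ of order $m$ are at most $C^{m+1}$. Expanding an entire $f:\CC^d\to\CC^r$ in its Taylor series at $x$ shows that the bilinear pairing $\ip{\psi_\theta}{f}$ is entire in $\theta$. It also gives a constant $C_0\ge1$ such that, for complex $x$ and complex $|s|\le13$,
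\begin{equation}\label{eq:pair}
|\partial_\theta^m\ip{\psi_\theta}{f}|\le C\sup\{|f(z)|:z\in\CC^d,\ |z-x|\le C_0\},\qquad|m|\le2.
\end{equation}
A kernel is $\mathcal O(e^{-\sqrt{|\operatorname{Re}z|}})$ on every strip around $\R^d$. For real arguments, every kernel $\chi$ therefore satisfies
\begin{equation}\label{eq:decay}
|\partial_\theta^m(\chi*\psi_\theta)(z)|\le Ce^{-\sqrt{|z-x|}},\qquad|m|\le2.
\end{equation}

Put $b=1-1/(10d)$, and let $\D\subset\R^d$ and $c_0>0$ be given. For a source of $\Theta$ at $x$, put $\varrho(z)=(1+|\operatorname{Re}z-x|)^{-d-1}$. We call the source \emph{$L$-regular} if each of its coordinates $\nu$ has a \emph{dual function} $f_\nu:\R^d\to\R^r$, with spectrum in $\D$, such that
\begin{equation}\label{eq:dual}
\begin{aligned}
|f_\nu(z)|&\le e^{L^b}\varrho(z)&&\text{if }|\operatorname{Im}z|\le C_0,\\
|f_\nu(z)|&\le e^{-c_0L}\varrho(z)&&\text{if }|\operatorname{Im}z|\le C_0\text{ and }|\operatorname{Re}z-x|\ge L/2,\\
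|\ip{v_{\nu'}}{f_\nu}-\delta_{\nu\nu'}|&\le e^{-c_0L}\varrho(x_{\nu'})&&\text{for every coordinate $\nu'$ of }\Theta.
\end{aligned}
\end{equation}
Deleting other sources preserves regularity. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:regular}
Let $\D$ be bounded, open and symmetric, with $|\D|>\alpha\mu$. There is $c_0>0$ such that the following holds for every large power of four $L$. Add a source, at a fixed position and with an independent mark, to the marked Poisson process of density $\alpha$ on $\R^d$. This source is $L$-regular with probability at least $1-\exp(-L^{c_0})$.
\end{lemma}

Fix such a set $\D$ with $0\in\D$ and $\overline{\D}\subset\A$. Fix a real even kernel $\varphi$ with spectrum in $\A$, with $0\le\widehat\varphi\le1$, and with $\widehat\varphi=1$ on $\D$. For compactly supported $v$ and $f\in L^2$ with spectrum in $\D$, Parseval's identity gives
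\begin{equation}\label{eq:parseval}
\ip vf=\sum_{z\in\Z^d}(\varphi*v)(z)\cdot f(z),\qquad
\|v\|_\varphi:=\|\varphi*v\|_{\ell^2(\Z^d)}=\|\widehat\varphi\,\widehat v\|_{L^2}.
\end{equation}

Let $L$ be the largest power of four not exceeding $\lambda^{1/(8d)}$, and put
\[
K=e^{L^b},\quad P=L^{(1+b)/2},\quad\vartheta=e^{-P},\quad R=L^2,\quad W=\lceil\lambda^3\rceil,\quad H=\lceil\lambda\rceil W .
\]
Since $\log\lambda\ll L^b\ll P\ll L\ll\lambda$, fixed powers of $\lambda$ are absorbed by $K$, fixed powers of $K$ by $e^{cP}$, and fixed powers of $1/\vartheta$ by $e^{cL}$.

Call a configuration in $B(H+W)$ \emph{admissible} if it meets three conditions. It has at most $C_1H^d$ sources. At most $C_1WH^{d-1}$ of them lie outside $B(H-W)$. Every source is $L'$-regular for all powers of four $L'\in[\sqrt L,L]$. Sources in $B(H-W)$, and their coordinates, are called \emph{interior}.

From now on $\Theta$ denotes the true sources in $B(H+W)$. For $C_1$ large, Poisson tail bounds, Lemma~\ref{lem:regular} and the Mecke formula show that $\Theta$ is admissible with probability at least $1-e^{-\lambda^c}$.

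The vectors $(\varphi*u_\Xi(z))_{z\in B(H)\cap\Z^d}$, for admissible $\Xi$, form a bounded set. Choose a finite table $\mathcal F$ of admissible configurations whose vectors form a $\sqrt\sigma$-net of this set, and fix dual functions for each entry. We say that $\Xi\in\mathcal F$ \emph{fits} if
\begin{equation}\label{eq:fit}
|\varphi*(u_\Theta-u_\Xi)(z)|\le5\sqrt\sigma\qquad(z\in B(H)\cap\Z^d).
\end{equation}

Given $\Xi\in\mathcal F$, let $\nu$ range over its interior coordinates, with dual functions $f_\nu$ at scale $L$. Let $\iota$ range over the interior coordinates of $\Theta$. Put
\[
\mathcal Pv=v-\sum_\nu\ip v{f_\nu}v_\nu,\qquad g_\iota=\mathcal Pv_\iota .
\]
By \eqref{eq:pair}--\eqref{eq:parseval},
\begin{equation}\label{eq:P}
\|\mathcal Pv\|_\varphi\le K^2\|v\|_\varphi,\qquad
\|\mathcal Pv_\nu\|_\varphi\le e^{-cL},\qquad
|\ip{g_\iota}{f_\nu}|\le e^{-cL}.
\end{equation}
We call $\iota$ \emph{transversal} to $\Xi$ if $\|g_\iota\|_\varphi\ge\vartheta$. A random configuration is unlikely to have many directions transversal to a fit.

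\begin{lemma}\label{lem:few}
Outside an event of probability $e^{-H}$, the following holds whenever $\Theta$ has at most $C_1H^d$ sources. For every $\Xi\in\mathcal F$ that fits, the points within distance $R$ of some $x_\iota$ with $\iota$ transversal form a set of volume at most $\lambda^{-1/2}H^d$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be a maximal set of transversal coordinates whose positions are more than $R$ apart. We first show that
\begin{equation}\label{eq:lower}
v=\sum_{\iota\in\mathcal S}t_\iota v_\iota+\sum_\nu h_\nu v_\nu
\quad\text{satisfies}\quad\|v\|_\varphi\ge\vartheta^2\|(t,h)\|_2 .
\end{equation}
The coefficient $\ip{v_\iota}{f_\nu}$ is at most $CK$, and at most $Ce^{-c_0L}$ if $|x_\nu-x_\iota|\ge L$. By \eqref{eq:decay}, $\varphi*g_\iota$ has $\ell^2$ norm at most $e^{-cL}$ outside $x_\iota+B(R/2)$. These cubes are disjoint, so $\|\sum t_\iota g_\iota\|_\varphi\ge\frac\vartheta2\|t\|_2$. Let $\|(t,h)\|_2=1$. Applying $\mathcal P$ to $v$, and pairing $v$ with the $f_\nu$, gives
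\[
\tfrac\vartheta2\|t\|_2\le K^2\|v\|_\varphi+e^{-cL},\qquad
\|h\|_2\le K^2(\|v\|_\varphi+\|t\|_2)+e^{-cL}.
\]
If $\|v\|_\varphi<\vartheta^2$, both $\|t\|_2$ and $\|h\|_2$ are $\mathcal O(K^4\vartheta)$, a contradiction. This proves \eqref{eq:lower}.

Condition on the number of sources in $\Theta$, their types, and the unit lattice cells containing them. The coordinates of $\Theta$ are then independent and uniform on intervals of length at least one. Let the \emph{label} of $(\Xi,\mathcal S)$ record
\begin{itemize}
\item the set $\mathcal S$, and the values of these coordinates rounded to mesh $\vartheta^3$;
\item the interior sources of $\Xi$, with their types, rounded to mesh $\vartheta^3$;
\item the other sources of $\Xi$, with their types, rounded to mesh $\sigma$.
\end{itemize}
The number of labels is at most $\exp(CPH^d+C\lambda WH^{d-1})\le\exp(CPH^d)$.

Fix a label and all coordinates of $\Theta$ outside $\mathcal S$. Consider two values of the remaining coordinates for which this label occurs with a fitting configuration. Let $G\in\ell^2(\Z^d)$ be the image under $\varphi*$ of the sources that carry $\mathcal S$, minus the image of the interior sources of $\Xi$. Denote its two values by $G$ and $G'$, and the difference of the two parameter vectors by $w$. Then $|w|\le\vartheta^3$.

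On $B(H)$, \eqref{eq:fit} and the third item bound $G-G'$. Outside $B(H)$, \eqref{eq:decay} does. Together they give $\|G-G'\|_2\le\lambda^C\sqrt\sigma$. On the other hand, Taylor's formula and \eqref{eq:lower} give
\[
\|G-G'\|_2\ge\vartheta^2\|w\|_2-C\|w\|_2^2\ge\tfrac12\vartheta^2\|w\|_2 .
\]
Hence $|w|\le e^{-\lambda/3}$, and the label occurs with probability at most $e^{-\lambda\#\mathcal S/3}$.

By a union bound, $\#\mathcal S\le CPH^d/\lambda$ for all fits, outside an event of probability $e^{-H}$. By maximality, the set in the lemma is covered by $\#\mathcal S$ cubes of radius $2R$. Finally, $R^dP\le L^{2d+1}\le\lambda^{3/8}$.
\end{proof}

A tangency seen through the aperture persists at higher frequencies.

\begin{lemma}\label{lem:continue}
Fix $R_0\ge1$. If $\iota$ is not transversal to $\Xi$, then $|\widehat g_\iota|\le e^{-cP}$ on $B(R_0)$.
\end{lemma}

\begin{proof}
Write $g_\iota=v_\iota-\sum_\nu h_\nu v_\nu$, where $|h_\nu|\le CK$, and put $\Delta_\nu=|x_\nu-x_\iota|$. We claim that
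\begin{equation}\label{eq:exp}
|h_\nu|\le K^2\exp(-c\min\{\Delta_\nu,P\}).
\end{equation}
This is clear if $\Delta_\nu<4\sqrt L$, because $b>1/2$. Otherwise, let $L'$ be the largest power of four not exceeding $\min\{\Delta_\nu,P\}$, and let $f$ be the dual function of $\nu$ at scale $L'$. By \eqref{eq:pair}, \eqref{eq:dual} and \eqref{eq:parseval},
\[
|\ip{g_\iota}f|\le Ce^{P^b}\vartheta,\qquad
|\ip{v_\iota}f|\le Ce^{-c_0L'},\qquad
\Bigl|\sum_{\nu'}h_{\nu'}\ip{v_{\nu'}}f-h_\nu\Bigr|\le\lambda^CKe^{-c_0L'} .
\]
These three bounds imply \eqref{eq:exp}.

Let $g$ be $g_\iota$ without the terms for which $\Delta_\nu>P$. By \eqref{eq:exp}, $|\widehat g-\widehat g_\iota|\le e^{-cP}$ on $B(R_0)$. Also by \eqref{eq:exp}, the entire function $F(\xi)=e^{2\pi i\xi\cdot x_\iota}\widehat g(\xi)$ is bounded by $K^3$ on a complex neighborhood of $B(R_0)$ that does not depend on $\lambda$. On a fixed cube $B(c)\subset\D$, its $L^2$ norm is at most $\vartheta+e^{-cP}$. Its gradient there is $\mathcal O(K^3)$, so its supremum there is at most $e^{-cP}$, with a smaller $c$. The two-constants theorem, applied on the complexification of each line through the origin, gives $|F|\le K^3e^{-cP}$ on $B(R_0)$.
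\end{proof}

Translations turn this statement about derivatives into one about scenes.

\begin{lemma}\label{lem:scene}
Suppose that $\Theta$ has at most $C_1H^d$ sources and that $\Xi$ fits. Let $z_0\in B(H-2W)$, and suppose that no $\iota$ with $|x_\iota-z_0|\le R$ is transversal. Then $|\chi*(u_\Theta-u_\Xi)(z_0)|\le e^{-cP}$.
\end{lemma}

\begin{proof}
Put $w=u_\Theta-u_\Xi$, and choose $R_0$ so that $B(R_0)$ contains the spectrum of $\chi$. Let $\beta$ be a Gevrey cutoff supported in $\D$ and equal to one near $0$. Then $\chi=\chi_0+\sum_{l=1}^d\partial_l\chi_l$ for the kernels given by
\[
\widehat\chi_0=\beta\widehat\chi,\qquad
\widehat\chi_l=\frac{\xi_l(1-\beta)\widehat\chi}{2\pi i\|\xi\|_2^2}.
\]
By \eqref{eq:parseval} and \eqref{eq:fit}, $|\chi_0*w(z_0)|\le C\sqrt\sigma$. It remains to bound $\chi_l*\partial_lw(z_0)$.

The derivative of $\psi_\theta$ in its $l$th position coordinate is $-\partial_l\psi_\theta$. For the sources of $\Theta$ within distance $R$ of $z_0$, write this derivative as $g_\iota+\sum_\nu\ip{v_\iota}{f_\nu}v_\nu$. We obtain
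\begin{equation}\label{eq:split}
-\partial_lw=\sum_\iota g_\iota+\sum_\nu h_\nu v_\nu+w_{\mathrm{far}},\qquad|h_\nu|\le K^2,
\end{equation}
where $w_{\mathrm{far}}$ collects the derivatives of the remaining sources of $\Theta$ and the noninterior sources of $\Xi$. All of these are at distance more than $R$ from $z_0$.

Pair \eqref{eq:split} with $f_\nu$, where $|x_\nu-z_0|\le R/2$. The left side gives $\ip w{\partial_lf_\nu}$, which is at most $e^{-cL}$ by \eqref{eq:dual}--\eqref{eq:fit}. The terms $g_\iota$ and $w_{\mathrm{far}}$ contribute at most $e^{-cL}$, by \eqref{eq:P} and \eqref{eq:dual}. Hence $|h_\nu|\le e^{-cL}$ for these $\nu$.

Now convolve \eqref{eq:split} with $\chi_l$ and evaluate at $z_0$. The terms $g_\iota$ contribute at most $e^{-cP}$, by Lemma~\ref{lem:continue}. The coefficients just bounded contribute at most $e^{-cL}$. By \eqref{eq:decay}, all other terms contribute at most $K^3e^{-\sqrt{R/2}}$.
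\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below} and Corollary~\ref{cor:exact}]
Use the fast Fourier transform to compute, for $z\in(\Z/\Omega\Z)^d$,
\[
U(z)=\Omega^{-d}\sum_{k\in\Lambda}\widehat\varphi(k/\Omega)\,y_k\,e^{2\pi ik\cdot z/\Omega}=(\varphi*u)(z)+\epsilon(z).
\]
The equality is Poisson summation, and $\sum_z|\epsilon(z)|^2\le\sigma^2\Omega^d$. Cover the torus by integer translates of $B(H)$ with bounded overlap, and assign each point to one block containing it. On each block, choose $\Xi\in\mathcal F$ to minimize the maximum of $|U-\varphi*u_\Xi|$ over the lattice points. Let $\widehat Z$ be $\chi*u_\Xi$, with each component clipped to $[-\lambda^{1/12},\lambda^{1/12}]$.

Consider the block $B(H)$. By \eqref{eq:decay} and Markov's inequality, with probability at least $1-\sigma$ the sources outside $B(H+W)$, including periodic copies, contribute at most $\sigma$ to $\varphi*u$ and to $Z$ on $B(H)$. Suppose that this holds, that $\Theta$ is admissible, and that the conclusion of Lemma~\ref{lem:few} holds. This event does not involve the noise and has probability at least $1-e^{-\lambda^c}$.

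If $|\epsilon|\le\sqrt\sigma$ on the block, some entry of $\mathcal F$ is within $3\sqrt\sigma$ of $U$, so the minimizer fits. Lemmas~\ref{lem:few} and~\ref{lem:scene} then give $|\chi*u_\Xi-Z|\le e^{-\lambda^c}$ outside a fraction $C\lambda^{-1/2}$ of the block. At most $\sigma\Omega^d$ lattice points have $|\epsilon|>\sqrt\sigma$, and each affects a volume $\mathcal O(H^d)$. All moments of $Z(z)$ are bounded uniformly in $\Omega$, so $\mathbb P(|Z(z)|>\lambda^{1/12})\le C\lambda^{-1/2}$. Adding these contributions proves \eqref{eq:most}.

On the exceptional set, $|\widehat Z-Z|^2\le2\lambda^{1/6}+2|Z|^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:mse}.

On $\R^d$, apply the same rule to $U=\varphi*u$. Some unit cell of the block has expected exceptional volume at most $\lambda^{-1/3}$. By stationarity, we can translate the block so that this is any prescribed cell. As $\sigma\to0$, the restriction of $Z$ to that cell is a limit in measure of functions of the samples. This proves the corollary.
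\end{proof}

\section{Instability above the critical density}\label{sec:above}

We now take white noise,
\begin{equation}\label{eq:white}
\eta_{k,t}\overset{\mathrm{i.i.d.}}{\sim}\mathcal N_{\CC}(0,\sigma^2\Omega^d),
\end{equation}
independent of the sources. With high probability $\|\eta\|_{\mathrm F}\le C\sigma\Omega^d$, so Theorem~\ref{thm:below} covers this noise below the threshold. The next theorem shows that \eqref{eq:most} fails above it.

\begin{theorem}\label{thm:above}
Assume \textup{(A1)--(A4)}, \eqref{eq:white} and $\alpha\mu>|\A|$. Let $\chi$ be a real kernel with $\widehat\chi=1$ on $B(R_0)$, where $R_0\ge1$ and $(2R_0)^d>\alpha\mu$. Let $\sigma$ be sufficiently small, put $\lambda=\log(1/\sigma)$, and let $\Omega\ge\lambda^5$. Then every estimator $\widehat Z$ satisfies
\[
\E\,\Omega^{-d}\bigl|\{z:|\widehat Z(z)-Z(z)|\ge\lambda^{-C}\}\bigr|\ge c .
\]
\end{theorem}

\begin{proof}
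Put $H=\lceil\lambda^3\rceil$. Let $\Theta$ consist of the sources in $B(H)$, with $D$ coordinates in total. Let $J$ be the real Jacobian of the noiseless data, scaled by $\Omega^{-d/2}$, in these coordinates. Its columns have bounded norm.

\emph{Many directions are invisible through the aperture.} Let $\mathcal E$ attain \eqref{eq:mu}, with rank $\rho$. By (A1), we can fix a small $\gamma>0$ with $(1+2\gamma)^d|\A+B(2\gamma)|<\alpha\mu$. Put $H'=2(1+2\gamma)H$. For $h\in\CC^D$ put $g=\chi*\sum h_\nu v_\nu$, and impose
\begin{equation}\label{eq:kernel}
\widehat g(k/H')=0\qquad\text{for all }k\in\Z^d\text{ with }k/H'\in\A+B(\gamma).
\end{equation}
Restrict the contribution of each source to $V_s\cap\mathcal E$. Then each $k$ imposes at most $\rho$ conditions, so \eqref{eq:kernel} imposes at most $\rho|\A+B(2\gamma)|H'^d$ in total. The expected dimension of the restricted space is at least $\alpha\mu\rho(2H)^d$. By the law of large numbers, there is an event $\mathcal G$ of probability at least $1/2$, determined by the number of sources of each type, on which $D\le CH^d$ and the solutions of \eqref{eq:kernel} have dimension at least $c_1H^d$. The full solution space is invariant under conjugation. Let $\Pi_0$ be the orthogonal projection of $\R^D$ onto its real points. Then $\operatorname{tr}\Pi_0\ge c_1H^d$ on $\mathcal G$.

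On $\mathcal G$, every unit solution $h$ satisfies
\begin{equation}\label{eq:invisible}
\|Jh\|_2\le\sigma^2 .
\end{equation}
To see this, let $\beta$ be a Gevrey cutoff equal to one on $B(1+\gamma)$ and supported in $B(1+2\gamma)$. Multiply the $H'$-periodization of $g$ by $\beta(\cdot/H)$. By \eqref{eq:decay}, the product differs from $g$ by at most $e^{-c\sqrt H}$ in $L^1$. Its Fourier transform is $(H/H')^d\sum_k\widehat g(k/H')\widehat\beta(H(\xi-k/H'))$, which is at most $e^{-c\sqrt H}$ on $\A$ by \eqref{eq:kernel}. Since $\widehat\chi=1$ on $\A$, \eqref{eq:invisible} follows.

\emph{These directions are visible in $Z$.} Let $w(z)$ be the $D\times r$ matrix with rows $\chi*v_\nu(z)$, and put $\Gamma(z)=\sum_{(s,x)\in\Theta}(1+|z-x|)^{-d-1}$. Then $\|w(z)\|_{\mathrm F}^2\le C\Gamma(z)$ and $\E\,\Gamma(z)^4\le C$.

Apply Lemma~\ref{lem:regular} with $\D$ the interior of $B(R_0)$ and a constant $L$. If $\nu$ belongs to an $L$-regular source, then $\int w(z)f_\nu(z)\,dz=e_\nu+\epsilon_\nu$, where $\epsilon_\nu$ is bounded by the last line of \eqref{eq:dual}. Since $\operatorname{tr}\Pi_0=\sum_\nu\|\Pi_0e_\nu\|_2^2$, the Cauchy--Schwarz inequality gives
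\[
\operatorname{tr}\Pi_0\le\#\{\nu\text{ not regular}\}+2\sum_{\nu\text{ regular}}\|\epsilon_\nu\|_2^2+C_L\int\Gamma\,\|\Pi_0w\|_{\mathrm F}^2 .
\]
By the Mecke formula, the first two terms have expectation at most $c_1H^d/4$ when $L$ is large. Fix such an $L$. The integral over the complement of $B(2H)$ has expectation $\mathcal O(H^{d-2})$. Therefore
\begin{equation}\label{eq:visible}
\E\Bigl[\mathbf 1_{\mathcal G}\int_{B(2H)}\Gamma\,\|\Pi_0w\|_{\mathrm F}^2\Bigr]\ge cH^d .
\end{equation}

\emph{No estimator can follow them.} Work on $\mathcal G$. Condition on the sources outside $B(H)$, and on the number, types and unit cells of those inside. The $D$ coordinates are then uniform on a box. Replace each column of $J$ by its Taylor polynomial of degree $\lceil\lambda^2\rceil$ about the center of the box. By (A3), the resulting matrix $\widetilde J$ satisfies $\|J-\widetilde J\|_2\le\sigma^2$. Put
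\[
\Pi=(I+\sigma^{-2}\widetilde J^T\widetilde J)^{-1}.
\]
Then $\|\Pi\|_2\le1$ and $\|J\Pi\|_2\le\sigma$. A unit vector $h$ in the range of $\Pi_0$ has $h^T\Pi^{-1}h\le2$, by \eqref{eq:invisible}. Hence $\Pi_0\preceq2\Pi$. On a coordinate line, each entry of $\Pi$ is a rational function of degree at most $\lambda^C$, bounded by one. Its total variation is thus at most $\lambda^C$, and so $\E|\partial_\nu\Pi_{\nu\nu'}|\le\lambda^C$.

Fix $z\in B(2H)$ and $\varepsilon>0$. Let $\zeta$ and $\widehat\zeta$ be corresponding real components of $Z(z)$ and $\widehat Z(z)$. Let $\phi$ be $\zeta-\widehat\zeta$ clipped to $[-\varepsilon,\varepsilon]$, and put $X=\Pi\nabla\zeta$. Integrate $X\cdot\nabla\phi$ against the joint density of the coordinates and the data, by parts in the coordinates with the data held fixed. Since $|\phi|\le\varepsilon$,
\[
\E\bigl[\mathbf 1_{\{|\zeta-\widehat\zeta|<\varepsilon\}}\nabla\zeta^T\Pi\nabla\zeta\bigr]
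\le C\varepsilon\bigl(D\sup|X|+\E|\operatorname{div}X|+\sigma^{-1}\E\|JX\|_2\bigr)\le\varepsilon\lambda^C .
\]
The three terms come from the boundary, the divergence and the Gaussian score.

Because of periodization, $\nabla\zeta$ differs from a column of $w(z)$, but by at most $e^{-c\sqrt H}$. Also, $\Gamma\le CH^d$ on $\mathcal G$. Put $\mathcal Z=\{z:|\widehat Z-Z|\ge\varepsilon\}$. The points outside $\mathcal Z$ therefore contribute at most $\lambda^C(\varepsilon+e^{-c\sqrt H})$ to \eqref{eq:visible}. This is at most one when $\varepsilon$ is a large negative power of $\lambda$. It follows that
\[
cH^d\le C\,\E\int_{\mathcal Z\cap B(2H)}\Gamma^2\le CH^{d/2}\bigl(\E|\mathcal Z\cap B(2H)|\bigr)^{1/2}.
\]
Thus $\E|\mathcal Z\cap B(2H)|\ge cH^d$. Averaging over all integer translates of the box proves the theorem.
\end{proof}

\section{Multi-snapshot point sources}\label{sec:points}

We return to spectral estimation, where $\psi_s=a_s\delta_0$ with $a_s\in\CC^T=\R^{2T}$. Let $\mathcal T_s\subset\CC^{2T}$ be the complex span of the derivatives of this real vector in $s$.

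\begin{theorem}\label{thm:points}
For point sources satisfying \textup{(A1)--(A4)},
\begin{equation}\label{eq:points}
\mu=\max_{\mathcal W}\frac{d\,\mathbb P(a_s\in\mathcal W)+\E\dim(\mathcal T_s\cap\mathcal W)}{\dim\mathcal W},
\end{equation}
where $\mathcal W$ ranges over the nonzero subspaces of $\CC^{2T}$. If $\alpha\mu<|\A|$, then for every $\varepsilon>0$ there are $\sigma>0$ and an estimator of cost $\mathcal O_\varepsilon(\Omega^d\log\Omega)$ with the following property for all large $\Omega$. With probability at least $1-\varepsilon$, for every noise with $\|\eta\|_{\mathrm F}\le\sigma\Omega^d$, all but $\varepsilon\Omega^d$ of the true and estimated sources can be matched so that
\[
|\widehat\omega_j-\omega_j|\le\varepsilon/\Omega,\qquad|\widehat a_j-a_{s_j}|\le\varepsilon .
\]
\end{theorem}

\begin{proof}
The elements of $V_s$ are $t+l(\xi)a_s$, with $t\in\mathcal T_s$ and $l$ a linear form. Given $\mathcal E$, let $\mathcal W$ be spanned by the constant elements of $\mathcal E$ and by those $a_s$ for which $V_s\cap\mathcal E$ has a nonconstant element. Choose a basis of $\mathcal W$ among these vectors, together with corresponding elements of $\mathcal E$. Letting $\xi\to\infty$ in a generic direction shows that $\dim\mathcal W\le\rank\mathcal E$. Moreover,
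\[
\dim(V_s\cap\mathcal E)\le d\,\mathbf 1_{\{a_s\in\mathcal W\}}+\dim(\mathcal T_s\cap\mathcal W).
\]
By analyticity, the right side is almost everywhere constant on each type. Equality holds almost everywhere when $\mathcal E$ consists of all $\mathcal W$-valued entire maps. This proves \eqref{eq:points}.

For the second claim, let $\varepsilon'>0$ be small. By (A4), $a_s\ne0$ almost surely, so there is $h\in(0,\varepsilon)$ with $\mathbb P(|a_s|\le2h)\le\varepsilon'$. Partition the torus into equal cubes $Q$ of fixed side at most $\varepsilon$, so small that a source shares its cube with probability at most $\varepsilon'$. Report a source at the center of $Q$, with amplitude $\int_Q\widehat Z$, whenever this vector has norm greater than $h$.

Let $\chi$ be a sufficiently narrow dilate of a kernel of integral one. Then $\E|\int_QZ-u(Q)|$ is as small as we wish. Choosing $\sigma$ last and using \eqref{eq:mse}, the expected number of cubes with $|\int_Q\widehat Z-u(Q)|>h$, for the worst noise, is at most $\varepsilon'\Omega^d$. Every other cube is reported correctly if it is empty or holds a single source with $|a_s|>2h$. Markov's inequality with $\varepsilon'=c\varepsilon^2$ finishes the proof.
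\end{proof}

The values in Section~\ref{sec:intro} follow from \eqref{eq:points}. If $a_s$ is uniform on a cube in $\R^{2T}$, every proper subspace gives the ratio $1$, so $\mu=(2T+d)/(2T)$. If the $T$ amplitudes have modulus one and independent uniform phases, two independent tangent spaces meet only in $0$. Every proper subspace then gives at most $1/2$, so $\mu=(T+d)/(2T)$.

For QPSK symbols, $a_s$ is uniform on $\{\pm1\}^{2T}$, with one type per vector. An $m$-dimensional subspace contains at most $2^m$ of these vectors, and $2^m/m$ is nondecreasing. Hence $\mu=d/(2T)$, and the number of recoverable sources per sensor grows linearly with $T$.

Counting parameters does not always give the threshold. If one QPSK vector has probability $p>1/(2T)$, its span shows that $\mu\ge dp>d/(2T)$.

\section{Conclusion}

For Poisson sources from an analytic family, the density $|\A|/\mu$ separates two regimes. Below it, the error on almost all of the scene decays faster than any power of $1/\log(1/\sigma)$. Above it, the error at fine resolution stays above one such power on a fixed fraction of the scene. For one real image, the threshold is reached when the rate of innovation equals the aperture volume. With structured snapshots it can far exceed the rank limit of ESPRIT.

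We have not treated the critical density itself. Nor have we decided whether the error is a power of $\sigma$ below the threshold, or bounded away from zero above it. A practical algorithm that reaches the threshold also remains to be found.

\appendix
\section{Proof of Lemma~\ref{lem:regular}}\label{app}

Fix a symmetric finite union of closed cubes $\D_0\subset\D$ and numbers $\alpha<\alpha_1<\alpha_2<|\D_0|/\mu$. Put $\ell=\sqrt L$ and divide $B(L/2)$ into $\ell^d$ cells of side $\ell$. Give each cell $\lfloor\alpha_2p_\tau\ell^d\rfloor$ \emph{slots} of each type $\tau$. A slot is filled by a source of that type lying in that cell. For $t\in[0,1]$, consider the test functions
\[
\phi_{k,m}(z)=e_m\exp\Bigl(-\frac{2\pi ik\cdot z}L-\frac{t\,z\cdot z}L\Bigr),\qquad k\in\Z^d\cap L\D_0,\quad1\le m\le r .
\]
Let $J_t(\theta)$ be the matrix with entries $\ip{v_\nu}{\phi_{k,m}}$, with one row for each coordinate $\nu$ of the source $\theta$. Lemmas~\ref{lem:cartan} and~\ref{lem:minor} are proved afterwards.

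\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Put $S=L^{1-1/(4d)}$ and $\kappa=L^{1/(16d)}$. Let $\theta_0$ be the added source, and condition on its type. By stationarity, we may take its position uniform in $B(S)$.

Fill all slots independently and uniformly, and take $t$ uniform in $[0,1]$. For each cell and type, draw a Poisson number with mean $\alpha p_\tau\ell^d$. With probability at least $1-Ce^{-c\ell^d}$, all these numbers are at most $\alpha_1p_\tau\ell^d$. On this event, let the Poisson process in $B(L/2)$ consist of that many slots, taken in a fixed order. Call the other slots \emph{auxiliary}.

Stack the matrices $e^{t\,\bar x\cdot\bar x/L}J_t(\theta)$ over all slots, where $\bar x$ is the center of the cell. Rescale $t$ and all parameters to $[-1,1]$. By \eqref{eq:pair}, the entries are entire and at most $e^{C\ell}$ on the polydisc of radius $13$. The minor of Lemma~\ref{lem:minor} is therefore at most $e^{C\ell L^d}$ there. It is at least $e^{-C\ell L^d}$ at a real point with $t=0$. By Lemma~\ref{lem:cartan}, outside an event of probability $CL^de^{-\kappa/2}$, the rows of the stacked matrix span a volume of at least $\exp(-C\kappa\ell L^d)$.

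Order the slots with the auxiliary ones last, and apply Gram--Schmidt. The volume becomes a product of one factor per slot, each at most $e^{C\ell}$. At least $cS^d$ auxiliary sources lie in $B(S)$ and have the type of $\theta_0$. Since $\ell L^d/S^d=L^{3/4}\le S$, one of them, $\theta^*$, has a factor of at least $e^{-C\kappa S}$. Its scalar weight is at most $e^{CS}$. Hence there is a matrix $N$ with orthonormal columns such that
\[
J_t(\theta)N=0\ \text{ for all Poisson sources $\theta$ in }B(L/2),\qquad
|\det(J_t(\theta^*)N)|\ge e^{-C\kappa S}.
\]
The triple $(t,\theta^*,N)$ is independent of $\theta_0$. After rescaling $B(S)$ to the unit cube, $\theta\mapsto\det(J_t(\theta)N)$ is at most $e^{CS}$ on the polydisc of radius $13$. Lemma~\ref{lem:cartan} gives $|\det(J_t(\theta_0)N)|\ge e^{-C\kappa^2S}$ outside an event of probability $Ce^{-\kappa/2}$. Conditioning on $t\ge1/2$ at most doubles the total failure probability.

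Note that $\kappa^2S=L^{1-1/(8d)}$. Let $\nu$ be a coordinate of $\theta_0$. By Cramer's rule, some combination $f$ of the $\phi_{k,m}$, with coefficients of total size $A\le\exp(CL^{1-1/(8d)})$, satisfies $\ip{v_{\nu'}}f=\delta_{\nu\nu'}$ for all coordinates of $\theta_0$ and of the Poisson sources in $B(L/2)$. Since $\D_0$ is symmetric, we may take $f$ real. On $|\operatorname{Im}z|\le C_0$,
\[
|f(z)|\le CA\exp\bigl(-|\operatorname{Re}z|^2/(2L)\bigr).
\]
Together with \eqref{eq:pair} for the sources outside $B(L/2)$, this gives the bounds \eqref{eq:dual} for $f$ with a factor $1/2$ to spare, if $c_0$ is small.

Finally, $\widehat f$ is a combination of the Gaussians $(\pi L/t)^{d/2}\exp(-\pi^2L\|\xi+k/L\|_2^2/t)$. Multiply it by a fixed smooth even cutoff that equals one near $\D_0$ and is supported in $\D$. The removed part and its derivatives up to order $d+1$ are at most $e^{-cL-|\xi|^2}$. Thus $f$ changes by at most $e^{-cL}\varrho(z)$ on the strip, and the new function is the required $f_\nu$.
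\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:cartan}
Let $F$ be entire on $\CC^D$ and $M\ge1$. Suppose that $|F|\le e^M$ on the polydisc of radius $13$, and that $|F(w_0)|\ge e^{-M}$ for some $w_0\in[-1,1]^D$. If $w$ is uniform on $[-1,1]^D$, then
$\mathbb P(|F(w)|<e^{-\kappa M})\le CDe^{-\kappa/2}$ for all $\kappa>0$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
We use Cartan's estimate~\cite[Ch.~I, Theorem~11]{Le}. If $g$ is holomorphic on $|\zeta|\le2e$ with $g(0)=1$, and $0<\delta\le3e/2$, then
\[
\log|g(\zeta)|\ge-\Bigl(2+\log\frac{3e}{2\delta}\Bigr)\log\max_{|\zeta'|\le2e}|g(\zeta')|
\]
for $|\zeta|\le1$ outside discs whose radii sum to at most $4\delta$. Write $w=w_0+\zeta(w'-w_0)$ with $w'$ on the boundary of the cube. Given $w'$, the variable $\zeta\in[0,1]$ has density $D\zeta^{D-1}\le D$. Apply the estimate to $F/F(w_0)$ on this line, with $\kappa=5+2\log(3e/2\delta)$. For $\kappa<5$ the claim is trivial.
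\end{proof}

The next lemma is where $\mu$ enters.

\begin{lemma}\label{lem:grid}
Let $0<\beta<1/\mu$ and $R_0>0$, and let $Q$ be a sufficiently large integer. Consider any grid $\xi_k=\xi_0+hk$, $k\in\{0,\dots,Q-1\}^d$, with $|\xi_0|\le R_0$ and $0<|h|\le1/Q$. Take $m_\tau=\lfloor\beta p_\tau Q^d\rfloor$ independent uniform marks $s_j$ of each type, and independent uniform points $\zeta_j$ of the unit torus in $\CC^d$. Then the map
\[
\bigoplus_jV_{s_j}\to(\CC^r)^{Q^d},\qquad(v_j)_j\mapsto\Bigl(\sum_jv_j(\xi_k)\zeta_j^k\Bigr)_k
\]
is almost surely injective.
\end{lemma}

\begin{proof}
For a vector of counts $\mathbf n=(n_\tau)$, let $\Sigma(\mathbf n)$ be the random range of this map. For a further independent pair $(s,\zeta)$ of type $\tau$, put
\[
\mathcal K(s,\zeta)=\{v\in V_s:(v(\xi_k)\zeta^k)_k\in\Sigma(\mathbf n)\}.
\]
The rank of an analytic matrix is almost everywhere constant. Hence $\dim\mathcal K$ is almost surely a constant $d_\tau(\mathbf n)\le q_\tau+d$, which is nondecreasing in $\mathbf n$. So there is $\mathbf n=\mathbf m+j\mathbf 1$, with $0\le j\le\sum_\tau(q_\tau+d)$, such that $d_\tau(\mathbf n)=d_\tau(\mathbf n+\mathbf 1)=:d_\tau$ for every $\tau$. It suffices to show that all $d_\tau$ vanish, since the sources can then be added one at a time.

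Resample one of the pairs that generate $\Sigma(\mathbf n)$. The old and new spaces $\mathcal K$ both lie in the space obtained by keeping both pairs, and all three have the same dimension. They are therefore almost surely equal. Resampling all pairs in turn shows that two independent copies of $\Sigma(\mathbf n)$ give the same $\mathcal K(s,\zeta)$. For almost every $(s,\zeta)$, this space is thus deterministic.

Let $\mathcal N$ be the subspace of vectors that belong to $\Sigma(\mathbf n)$ almost surely. The law of $\Sigma(\mathbf n)$ is invariant under $(w_k)\mapsto(\zeta^kw_k)$, and the characters $\zeta^k$ are distinct. Hence $\mathcal N=\bigoplus_kN_k$ with $N_k\subset\CC^r$. By the previous paragraph, almost surely
\[
\mathcal K(s,\zeta)=\mathcal K_s:=\{v\in V_s:v(\xi_k)\in N_k\text{ for all }k\}.
\]
Now build $\Sigma(\mathbf n)$ from $\mathcal N$, one source at a time. The space built so far lies in a copy of $\Sigma(\mathbf n)$ that is independent of the next source. That source therefore adds at least $q_\tau+d-d_\tau$ dimensions. Since $\dim\Sigma(\mathbf n)\le\sum n_\tau(q_\tau+d)$,
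\begin{equation}\label{eq:apex}
\sum_k\dim N_k\le\sum_\tau n_\tau d_\tau\le\beta Q^d\sum_\tau p_\tau d_\tau+C .
\end{equation}

Suppose that some $d_\tau>0$. Let $\mathcal E=\sum_s\mathcal K_s$ have rank $\rho\ge1$. By \eqref{eq:mu}, $\sum p_\tau d_\tau\le\mu\rho$. Choose $v_1,\dots,v_\rho\in\bigcup_s\mathcal K_s$ such that some $\rho\times\rho$ minor $F(\xi)$ of $(v_1(\xi),\dots,v_\rho(\xi))$ is not identically zero. After normalizing the $v_j$, the function $F$ belongs to one of finitely many analytic families indexed by compact cubes.

By Gabrielov's theorem~\cite[Theorem~3.14]{BM}, the fibers of a bounded subanalytic set have boundedly many connected components. So on each segment of $B(R_0+1)$ parallel to the last axis, $F$ vanishes identically or has at most $C$ zeros. Segments of the first kind lie over zeros of $F(\cdot,\xi_d^*)$, where $\xi_d^*$ is chosen to make this function nonzero. By induction on $d$, $F$ vanishes at no more than $CQ^{d-1}$ grid points. At all other grid points, $\dim N_k\ge\rho$. Now \eqref{eq:apex} gives $\rho(Q^d-CQ^{d-1})\le\beta\mu\rho Q^d+C$, which is false for large $Q$.
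\end{proof}

\begin{lemma}\label{lem:minor}
For large $L$, the slots can be filled so that the stacked matrices $J_0(\theta)$ have a minor that uses all rows and has modulus at least $\exp(-CL^d\log L)$.
\end{lemma}

\begin{proof}
Fix $\beta<1/\mu$ with $\beta|\D_0|>\alpha_2$, a cube $B(R_0)\supset\D_0$, and a large $Q$ as in Lemma~\ref{lem:grid}. With $\zeta=(e^{-2\pi ix_l/L})_l$, the rows of $J_0(s,x)$ are $(v(k/L)\zeta^k)_k$, where $v$ runs over constant multiples of the generators of $V_s$.

Let $\Phi(\xi_0,h)$ be the expected Gram determinant of the map in Lemma~\ref{lem:grid}, written in these generators. It is real analytic and positive for $h\ne0$. \L ojasiewicz's inequality~\cite[Theorem~6.4]{BM} gives $\Phi\ge c|h|^C$ on $\{|\xi_0|\le R_0,\ |h|\le1/Q\}$.

Tile $\Z^d$ by blocks of side $Q$ and keep those contained in $L\D_0$. Index them by their centers $g\in\frac12\Z^d$, and assign $m_\tau$ sources of each type to every block. Take $h=1/L$. For each block, we can then fix the marks and a set of columns in that block so that the resulting square minor $F_g(\zeta)$ has supremum at least $L^{-C}$ on the torus. Apart from a monomial factor, $F_g$ is a polynomial of bounded degree in boundedly many variables. Mahler's inequality~\cite{Ma} bounds the sum of the moduli of its coefficients by $C\exp\E\log|F_g|$, where $\zeta$ is uniform. Hence $\E\log|F_g|\ge-C\log L$.

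Let $F(\zeta)$ be the minor formed by all these rows and all chosen columns. For each source assigned to $g$, replace $\zeta_l$ by $w^{2g_l}\zeta_l$. Its entry in column $k$ is multiplied by $w^{2g\cdot k}$. A term of the Laplace expansion allots each column $k$ to a block $g(k)$, with a prescribed number of columns per block. Its power of $w$ is
\[
\sum_k2g(k)\cdot k=\mathrm{const}-\sum_k\|k-g(k)\|_2^2 .
\]
Every $k$ is strictly closer to the center of its own block than to any other center. The leading coefficient in $w$ is therefore $\pm\prod_gF_g(\zeta)$. For $|w|=1$ the substitution preserves the uniform law, so Jensen's formula gives
\[
\E\log|F|\ge\sum_g\E\log|F_g|\ge-CL^d\log L .
\]
All entries are bounded, so $\log|F|\le CL^d\log L$. By Markov's inequality, $\log|F|\ge-CL^d\log L$ with probability at least $1/2$ when the positions are independent and uniform in $B(L/2)$.

There are at least $(\alpha_2+c)p_\tau L^d$ sources of type $\tau$. With probability tending to one, every cell receives enough of them to fill its slots. Fix positions with both properties and fill the slots from these sources. Expand $F$ along the rows of the chosen sources. The number of terms and the complementary minors are at most $\exp(CL^d\log L)$, so one minor of these rows has the required size.
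\end{proof}

\end{document}
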